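# The Rank of Neural Operator Predictors for Analytic Systems with Long Unknown Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the actuator state a neural operator must read in order to compensate an input delay. The plant is single-input, real analytic and forward complete, and the input history has $s\ge1$ bounded derivatives. Size is measured by the rank $m$, the total number of integrals and point values that the network forms from the history. Depth and the continuous pointwise layers are unrestricted. Lie brackets assign to each plant an index $k$, which is odd or infinite. If $k$ is finite, the best uniform error in the predicted state has exact order $m^{-(2s+k+1)}$, and one averaging layer attains it. If $k$ is infinite, rank equal to the state dimension gives zero error.

We then prove a closed-loop counterpart for sampled-data controllers with continuous processing and unlimited memory. The task is to hold the state and input in a small, delay-independent neighborhood of an unstable equilibrium with stabilizable linearization, for every unknown delay up to $\overline D$. For finite $k$, under a nondegeneracy condition on one bracket, the necessary and sufficient rank grows exponentially in $\overline D$. As the neighborhood shrinks, the exponent tends to $\lambda/(2s+k+1)$, where $\lambda$ is the growth rate of the linearization. For infinite $k$, the required rank stays bounded.

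## I. Introduction

In this work, we quantify the cost of replacing a nonlinear predictor by a neural operator. Bhan, Krstic and Shi [1] proposed this replacement for plants with an unknown, arbitrarily long delay and a measured actuator state. Their analysis uses universal approximation to obtain an accurate network and leaves its size open. It also leaves open whether an accurate predictor is necessary, since another control law might succeed with a much smaller network.

We address both questions for analytic single-input plants and finite-rank architectures. Theorem 1 gives the exact approximation order for each individual plant. Theorem 2, the main result, shows that the same order governs a local stabilization task with sampled data. Under a nondegeneracy condition, every controller with continuous processing needs a rank exponential in the delay, even if it knows the delay. A delay-adaptive predictor feedback attains the same exponent, up to an arbitrarily small loss, without knowing it. The obstruction is nonlinear: for a linear plant of dimension $n$, rank $n+1$ suffices for all delays.

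### A. Predictor feedback and its implementation

Predictor feedback for forward complete nonlinear plants was developed in [2], and its numerical implementation in [3]. Bresch-Pietri and Krstic [4] treated unknown delays, with a global result when the actuator state is measured. Neural operator predictors were introduced in [5] and extended to unknown delays in [1], [6] and to sampled measurements in [7]. These works give sufficient conditions on the approximation error. Our closed-loop bound is closer in spirit to data-rate theorems [8], but it counts exact real numbers instead of bits. Finite-time identification of a delay from the actuator state, which we use in an elementary form, appears in [9].

### B. Complexity of operator learning

Lanthaler, Li and Stuart [10] proved that one averaging layer is universal. Lower bounds are known for the worst operator in a smoothness class [11] and for classes of governing laws [12]. These do not identify the cost for a given plant. For controlled ODEs, Zenner, Rupp and Schuster [13] give upper bounds for Fourier neural operators. Heo et al. [14] relate the depth of state-space sequence models to Lie algebra extensions.

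Our proofs draw on several older ideas. Noncommuting vector fields limit the approximation of stochastic equations [15], and integrals of the control give high-order schemes [16]. The brackets below are familiar from linearization by a change of coordinates [17] and from quadratic obstructions to controllability [18]. We use the Magnus expansion along a reference flow [19] and Prouhet's sign sequence. The lower bounds combine fooling sets [20], communication by real-valued messages [21], and the use of the Borsuk–Ulam theorem for nonlinear widths [22].

### C. Notation

We write $\nabla$ for the Jacobian in the state and $[F,G]=\nabla G\,F-\nabla F\,G$. If the fields depend on the input, the bracket is taken at a fixed input value. We set $\mathrm{ad}_FG=[F,G]$ and $\Phi^*F=(\nabla\Phi)^{-1}F\circ\Phi$. The time-one flow of $F$ is $e^F$. The positive constants $c,C$ may change from line to line.

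## II. Technical background

### A. Delay-adaptive control

We consider

$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\quad U\in\mathbb R,\tag{1}$$

with an unknown constant delay $D\in[\underline D,\overline D]$, where $\underline D>0$.

**Assumption 1.** The function $f$ is real analytic, $f(0,0)=0$, and the delay-free plant is forward complete.

Analyticity is stronger than the $C^2$ regularity in [1], but we impose no growth condition. Forward completeness implies that the states reachable in bounded time, from a bounded set and with uniformly bounded inputs, form a bounded set [23, Proposition 5.1].

The actuator state is $u(x,t)=U(t+D(x-1))$ for $x\in[0,1]$. Given a state $X$, a profile $u$ and a delay estimate $\varphi$, the predictor is

$$P(x)=X+\varphi\int_0^x f(P(y),u(y))\,dy,\qquad \mathcal P(X,u,\varphi):=P(1).\tag{2}$$

Predictor feedback applies a delay-free control law to $P(1)$, so this is the quantity we approximate. Our lower bounds then also apply to uniform approximation of the whole profile $P(\cdot)$.

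### B. Neural operators of finite rank

**Definition 1.** Let $I$ be a finite list of real numbers already available. A *reading* of a bounded Borel profile $u$ is a number

$$z=\int_{[0,1]}R(x,u(x),I)\,\mu(dx),\tag{3}$$

where $R$ is continuous and $\mu$ is a finite signed Borel measure. An *operator of rank $m$* starts from $I=(X,\varphi)$ and takes at most $m$ successive readings. Each reading has its own prescribed $R$ and $\mu$, and is appended to $I$. The output is a continuous function of the final list.

This includes every network with continuous pointwise maps and hidden layers of the form [10, (1.2)]

$$v(x)\mapsto \mathrm{act}\Big(Wv(x)+b+\sum_{j}\langle T_jv,\psi_j\rangle\,\phi_j(x)\Big),$$

with finitely many continuous modes $\psi_j,\phi_j$. Indeed, by induction over the layers, each $v(x)$ is a continuous function of $x$, $u(x)$ and the earlier inner products.

A Fourier neural operator [24] with $L$ layers, $d_c$ channels and $K$ real modes has rank at most $Ld_cK+1$, the last reading being $u(1)$. The averaging operator used in [1, Theorem 1] is the case $K=1$. A DeepONet [25] with $m$ sensors has rank $m$. Kernels of infinite rank, such as an undiscretized Volterra kernel, are not included.

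## III. Optimal neural operator approximate predictors

**Definition 2.** Let $g=\partial_Uf$. The *index* of the plant is

$$k=\min\{\,i+j:\ [g,\mathrm{ad}_f^{\,i}\partial_U^{\,j}g]\not\equiv0\,\},$$

with $k=\infty$ if all these brackets vanish identically.

For a control-affine plant, only $j=0$ matters. In general, $\mathrm{ad}_f$ and $\partial_U$ are derivations of the bracket. Let $\mathcal W_j$ be the real span of all words of length $j$ in these two letters, applied to $g$.

**Lemma 1.** We have $[\mathcal W_i,\mathcal W_j]=0$ whenever $i+j<k$. If $k<\infty$ and $\Delta=\varphi\,\mathrm{ad}_f+u_1\partial_U$ with $\varphi,u_1\in\mathbb R$, then

$$[\Delta^ig,\Delta^{k-i}g]=(-1)^i[g,\Delta^kg],\qquad 0\le i\le k,\tag{4}$$

$$[g,\Delta^kg]=\sum_{j=0}^k\binom kj\varphi^{k-j}u_1^j\,[g,\mathrm{ad}_f^{\,k-j}\partial_U^{\,j}g],\tag{5}$$

and $k$ is odd.

*Proof.* Let $k'\le k$ be the least $j$ with $[g,\mathcal W_j]\neq0$. Since $\partial_U\mathrm{ad}_f-\mathrm{ad}_f\partial_U=\mathrm{ad}_g$, adjacent letters can be exchanged in any word of length at most $k'$ applied to $g$. Hence $k'=k$, and (5) holds.

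If $[F,G]=0$ and $\partial$ is a derivation, then $[\partial F,G]=-[F,\partial G]$. So if all brackets of total word length $l-1$ vanish, the letters in a bracket of total length $l$ can be moved to the right, with one sign change each. Induction on $l\le k$ gives the first claim and (4). Taking $i=k$ in (4), with parameters for which (5) is nonzero, shows that $k$ is odd. ∎

These words arise as follows. If $\Phi_x$ is the flow of $\varphi f(\cdot,\bar u(x))$, then for every input-dependent field $F$,

$$\frac d{dx}\Phi_x^*F(\cdot,\bar u(x))=\Phi_x^*\big(\varphi\,\mathrm{ad}_fF+\bar u'(x)\partial_UF\big)(\cdot,\bar u(x)).\tag{6}$$

Fix an integer $s\ge1$, a bound $\overline U>0$, a closed ball $\mathcal X$ of positive radius about the origin, and a compact interval $\mathcal D\subset[0,\infty)$ containing a positive number. Define

$$\mathcal U_s=\{u\in C^s[0,1]:\|u^{(j)}\|_\infty\le\overline U,\ 0\le j\le s\},$$

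$$E_m=\inf_{\hat{\mathcal P}\text{ of rank }m}\ \sup_{\mathcal X\times\mathcal U_s\times\mathcal D}|\hat{\mathcal P}-\mathcal P|,\qquad \rho=2s+k+1.$$

**Theorem 1.** Let Assumption 1 hold.

(a) If $k<\infty$, there are $c,C>0$ such that

$$c\,m^{-\rho}\le E_m\le C\,m^{-\rho}\qquad\text{for all }m\ge1.$$

The order $m^{-\rho}$ is attained by a neural operator with one averaging layer, $O(m)$ channels and $O(m\log^d(m+1))$ nonzero parameters, where $d$ is independent of $m$. Its lifting and projection are tanh networks, with skip connections allowed and no bound on the weights.

(b) If $k=\infty$, an operator of rank $n$ represents $\mathcal P$ exactly on $\mathcal X\times\mathcal U_s\times\mathcal D$.

In an averaging network, a channel without incoming pointwise weights is constant in $x$ and gives no new reading. Thus, for finite $k$, the least number of nonzero parameters of such a network with error $\epsilon$ is $\epsilon^{-1/\rho}$ up to logarithmic factors.

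The lower bound rests on two lemmas. The first produces inputs that a network of any depth cannot distinguish.

**Lemma 2.** For $\theta,\theta'\in[-1,1]^N$, define recursively

$$z_j=\mathsf a_j(\theta,z_1,\dots,z_{j-1})+\mathsf b_j(\theta',z_1,\dots,z_{j-1}),\qquad 1\le j\le M,$$

with continuous $\mathsf a_j,\mathsf b_j$. If $N\ge4M$, there is a $\theta$ with at least $N/2$ coordinates equal to $\pm1$ such that $(\theta,\theta)$ and $(\theta,-\theta)$ produce the same $z_1,\dots,z_M$.

*Proof.* Identify $S^{2M}$ with the unit sphere of real polynomials $p$ of degree at most $2M$. Each $p$ has at most $2M$ zeros. By compactness, the $(2M+1)$-st smallest of $|p(1)|,\dots,|p(N)|$ is bounded below by some $c_0>0$. Let $\Theta_i(p)$ be $p(i)/c_0$ clipped to $[-1,1]$. Then $\Theta$ is continuous and odd, and $\Theta(p)$ has at least $N-2M$ coordinates equal to $\pm1$.

Let $T(\theta)\in\mathbb R^{2M}$ list the values of all $\mathsf a_j$ and $\mathsf b_j$ in the run with input $(\theta,\theta)$. The Borsuk–Ulam theorem, applied to $T\circ\Theta$, gives $\theta=\Theta(p)$ with $T(\theta)=T(-\theta)$.

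Suppose that the run $(\theta,-\theta)$ agrees with these two runs before step $j$. Its value of $\mathsf a_j$ is that of the run $(\theta,\theta)$. Its value of $\mathsf b_j$ is that of the run $(-\theta,-\theta)$, and hence also that of $(\theta,\theta)$. Induction on $j$ completes the proof. ∎

The second lemma shows that the plant does distinguish such inputs, and identifies the direction in which it does so.

**Lemma 3.** Let $k<\infty$, $\varphi>0$, $X_0\in\mathbb R^n$, $\bar u(x)=u_0+u_1x$ and $B_*=[g,\Delta^kg](X_0,u_0)$. Given $\alpha,\omega>0$, there are $\ell\in(0,1]$, $c>0$ and $N_0$ with the following property. For each $N\ge N_0$ there are smooth functions $a_i,b_i$, $0\le i<N$, with pairwise disjoint supports in $(0,\ell)$, such that:

1. For all $\theta,\theta'\in[-1,1]^N$, the function $d_{\theta,\theta'}=\sum_i(\theta_ia_i+\theta_i'b_i)$ and its first $s$ derivatives are bounded by $\alpha$.
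2. If at least half the coordinates of $\theta$ are $\pm1$, the solutions $P^\pm$ of (2) from $X_0$ with inputs $\bar u+d_{\theta,\pm\theta}$ satisfy

$$P^+(\ell)-P^-(\ell)=\gamma\,(B_*+e),\qquad |\gamma|\ge cN^{-\rho},\quad |e|\le\omega.\tag{7}$$

*Proof.* **Step 1: the bumps.** Define signs $\chi_p$ by

$$\prod_{j=0}^{\rho}(1-y^{2^j})=\sum_{p=0}^{2^{\rho+1}-1}\chi_py^p.$$

This polynomial has a zero of order $\rho+1$ at $y=1$. Hence, for equally spaced points $y_p\in(0,1)$,

$$\sum_p\chi_p\,\pi(y_p)=0\quad\text{for every polynomial $\pi$ of degree at most }\rho.\tag{8}$$

The function $r\mapsto\sum_{p,q}\chi_p\chi_q|y_p-y_q-r|^k$ is even. Near zero it is a polynomial plus $2^{\rho+1}|r|^k$. Since $k$ is odd, it is nonzero for some arbitrarily small $r>0$. Fix such a small $r$, take a smooth bump $\beta$ of unit mass at zero, and put

$$a(t)=\sum_p\chi_p\beta(t-y_p),\qquad b(t)=a(t-r).$$

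If $\beta$ is narrow enough, all the bumps have disjoint supports in $(0,1)$ and

$$\Lambda:=\iint|t-t'|^ka(t)b(t')\,dt\,dt'\neq0.$$

For $\sigma,\ell\in(0,1]$, set $h=\ell/N$, $x_i=ih$ and $a_i(x)=\sigma h^sa((x-x_i)/h)$. Define $b_i$ in the same way. Property 1 holds for small $\sigma$. All implied constants below are independent of $\sigma,\ell,N,\theta$.

**Step 2: the first-order terms agree.** Let $\Phi_x$ be the flow of $\varphi f(\cdot,\bar u(x))$, and write $P^\pm=\Phi_x(Y^\pm)$. On cell $i$, put $x=x_i+ht$ and $\psi^\pm=\theta_i(a\pm b)$. Then $dY^\pm/dt=Z_t^\pm(Y^\pm)$, where

$$Z_t^\pm=h\,\Xi\big(x_i+ht,\sigma h^s\psi^\pm(t)\big),\qquad \Xi(x,w)=\varphi\,\Phi_x^*\big(f(\cdot,\bar u(x)+w)-f(\cdot,\bar u(x))\big).$$

These fields are $O(h^{s+1})$ in $C^1$, so $Y^\pm$ stays within $O(h^s)$ of $X_0$.

Expand $\Xi$ in its first argument about $x_i$ to degree $\rho$, with coefficients $\Xi_j(w)$. The two fields differ only on the support of $b$. Since $\Xi_j(w)-\Xi_j(-w)$ is odd in $w$, its value at $w=\sigma h^s\theta_ib(t)$ has the form $\sum_p\chi_p\zeta_j(t-y_p)$. By (8), its integral against $t^j$ vanishes. The means $\bar Z^\pm=\int_0^1Z_t^\pm dt$ therefore satisfy

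$$\bar Z^+-\bar Z^-=O(h^{\rho+2}).\tag{9}$$

**Step 3: the second-order terms differ.** For $|w|\le C\sigma h$, formula (6) and Taylor's theorem give, in $C^2$,

$$\Phi_x^*g(\cdot,\bar u(x)+w)=\sum_{j+l\le k}\frac{(ht)^jw^l}{j!\,l!}\,\Phi_{x_i}^*(\Delta^j\partial_U^lg)(\cdot,\bar u(x_i))+O(h^{k+1}).$$

Take the bracket of two such expansions. By Lemma 1, the terms of total degree below $k$ vanish. Terms of degree $k$ that contain a factor $w$ are $O(\sigma h^k)$. The other terms of degree $k$ are summed by (4). Since $\Xi(x,w)=\varphi\int_0^w\Phi_x^*g(\cdot,\bar u(x)+w')\,dw'$, we obtain, in $C^1$,

$$[Z_{t'}^\pm,Z_t^\pm]=\varphi^2\sigma^2h^{\rho+1}\psi^\pm(t')\psi^\pm(t)\Big(\frac{(t-t')^k}{k!}\mathcal B_i+O(\sigma+h)\Big).\tag{10}$$

Here $\mathcal B_i=\Phi_{x_i}^*[g,\Delta^kg](\cdot,\bar u(x_i))$, which equals $B_*+O(\ell)$ along $Y^\pm$. Moreover,

$$\frac12\iint_{t'<t}(t-t')^k\big(\psi^+(t')\psi^+(t)-\psi^-(t')\psi^-(t)\big)\,dt'dt=\theta_i^2\Lambda.$$

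Let $T_i^\pm$ be the flow of $Z^\pm$ across cell $i$, and let $Y_i^\pm$ be the value of $Y^\pm$ at $x_i$. Lemma 4 in the Appendix, together with (9) and (10), yields

$$(T_i^+-T_i^-)(Y_i^-)=\sigma^2h^{\rho+1}\Big(\frac{\varphi^2\Lambda}{k!}\theta_i^2B_*+O(\sigma+\ell+h/\sigma^2)\Big).$$

**Step 4: summation.** We have

$$Y_{i+1}^+-Y_{i+1}^-=(\mathrm{Id}+O(h^{s+1}))(Y_i^+-Y_i^-)+(T_i^+-T_i^-)(Y_i^-).$$

Products of at most $N$ of these matrices are $\mathrm{Id}+O(h^s)$. Also $\nabla\Phi_\ell=\mathrm{Id}+O(\ell)$ and $\sum_i\theta_i^2\ge N/2$. Hence $P^+(\ell)-P^-(\ell)=\gamma(B_*+e)$ with

$$\gamma=\frac{\varphi^2\Lambda}{k!}\sigma^2h^{\rho+1}\sum_i\theta_i^2,\qquad e=O(\sigma+\ell+h/\sigma^2).$$

Choosing $\sigma$ and $\ell$ small, and then $N_0$ large, proves (7). ∎

*Proof of Theorem 1.* **Lower bound in (a).** Fix a positive $\varphi\in\mathcal D$. By (5) and analyticity, $B_*\ne0$ for some $(X_0,u_0,u_1)$ arbitrarily close to zero. Apply Lemma 3 with $\omega=|B_*|/2$ and with $\alpha$ so small that all inputs $\bar u+d_{\theta,\theta'}$ lie in $\mathcal U_s$. Take $N=\max\{N_0,4m\}$.

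Split each reading (3) into an integral over $\bigcup_i\operatorname{supp}a_i$ and one over the complement. This gives the form required by Lemma 2. The operator therefore returns the same output for two inputs satisfying (7). These inputs agree on $[\ell,1]$, and their trajectories lie in a fixed bounded set. Gronwall's inequality, applied backward, gives

$$|P^+(1)-P^-(1)|\ge c\,|P^+(\ell)-P^-(\ell)|\ge cN^{-\rho}.$$

The error on one of the two inputs is at least half of this.

**Upper bound in (a).** Divide $[0,1]$ into $N$ cells of length $h=1/N$, with $N$ large. All estimates are uniform on a fixed ball containing the reachable states with a margin. On one cell, write

$$u(x_i+ht)=u_c+hv(t),$$

where $u_c$ is the cell mean. Then $|v|\le\overline U$. Let $\bar v$ be the $L^2(0,1)$ projection of $v$ onto polynomials of degree below $s$. Its coefficients are bounded, and $|v-\bar v|\le Ch^{s-1}$.

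Let $\Phi_t$ be the flow of $h\varphi f(\cdot,u_c+h\bar v(t))$. Writing $P=\Phi_t(Y)$ gives $dY/dt=Z_t(Y)$, where

$$\begin{aligned}Z_t&=h\varphi\,\Phi_t^*\big(f(\cdot,u_c+hv(t))-f(\cdot,u_c+h\bar v(t))\big)\\&=h^2\varphi\int_0^{v(t)-\bar v(t)}G_{t,w}\,dw,\qquad G_{t,w}=\Phi_t^*g(\cdot,u_c+h\bar v(t)+hw).\end{aligned}\tag{11}$$

Expanding in $hw$ and repeatedly integrating (6) gives, in $C^2$,

$$G_{t,w}=\sum_{j<k}h^jF_j(\cdot,u_c+h\bar v(0))+O(h^k),$$

where $F_j\in\mathcal W_j$ has bounded coefficients depending on $t,w,\varphi,\bar v$. Lemma 1 implies $[G_{t',w'},G_{t,w}]=O(h^k)$. Thus $[Z_{t'},Z_t]=O(h^{2s+2+k})=O(h^{\rho+1})$ in $C^1$. By Lemma 4, the exact map across the cell is

$$\Phi_1\circ e^{\bar Z}+O(h^{\rho+1}),\qquad \bar Z=\int_0^1Z_t\,dt.$$

It remains to compute $\bar Z$ from a bounded number of readings. By induction in the differential equation, the Taylor coefficients of $\Phi_t$ in $h$ are polynomials in $t$. The Taylor coefficients of the first line of (11) are therefore polynomials in $t$ and $v(t)$. Truncate at degree $\rho$ in $h$ and integrate over $t$. The result is a field $\hat Z=\bar Z+O(h^{\rho+1})$ that depends on $u$ only through $u_c$ and the moments

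$$\int_0^1t^jv(t)^l\,dt,\qquad j+l\le J.\tag{12}$$

Here $J\ge s$ is independent of $N$, and these moments also determine $\bar v$. Both $u_c$ and (12) are polynomials of bounded degree in the readings $\int_{\rm cell}x^ju(x)^l\,dx$, $j+l\le J$.

The step $S=\Phi_1\circ e^{\hat Z}$ thus uses a bounded number of readings and has local error $O(h^{\rho+1})$. The exact cell maps have Lipschitz constant $1+O(h)$, so the composition of the $N$ steps has error $O(N^{-\rho})$. Clipping the arguments of each step to a fixed box defines the output continuously for all data. This proves $E_m\le Cm^{-\rho}$.

**Network realization.** We use two standard facts; see [26], [27]. A function analytic near a box in $\mathbb R^d$ is approximated by polynomials of degree $q$ with error $Ce^{-cq}$. Each such polynomial is a uniform limit on the box of tanh networks with one hidden layer and $O(q^d)$ neurons.

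The step $S$ is analytic in $(h,Y,\varphi,u_c)$ and the moments (12), near a fixed box with $|h|$ small. It is therefore realized to accuracy $N^{-\rho-1}$ with $O(\log^dN)$ parameters. The projection network chains $N$ such blocks.

For the lifting, two tanh neurons approximate a cell indicator arbitrarily well in $L^1$. The monomials, products and conversions to (12) need a bounded number of further neurons per cell. The variables $X,\varphi$ pass through constant channels. The activation of the averaging layer is removed to any accuracy by scaling, since $\tanh(rz)/r\to z$ as $r\to0$. This gives the stated counts.

**Part (b).** Let $\Phi_x$ be the flow of $\varphi f(\cdot,0)$, and put $H_w=\varphi(f(\cdot,w)-f(\cdot,0))$. For each $X$, the function $(y,w,w')\mapsto[H_{w'},\Phi_y^*H_w](X)$ is analytic on $[0,\infty)\times\mathbb R^2$. Its Taylor coefficients at zero vanish by (6) and Lemma 1. Hence

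$$[H_{w'},\Phi_y^*H_w]=0.\tag{13}$$

Take the $n$ readings

$$z(u)=\int_0^1(\Phi_x^*H_{u(x)})(X)\,dx.$$

For continuous inputs $u,\tilde u$ and $r\in[0,1]$, let $\Psi_x^r$ be the flow of $\varphi f(\cdot,0)+(1-r)H_{u(x)}+rH_{\tilde u(x)}$. It exists on $[0,1]$, because its trajectories are locally uniform limits of trajectories under rapid switching between $u$ and $\tilde u$, and those remain in a bounded set.

By (13), the derivative of $(\Psi_y^r)^*\Phi_{x-y}^*H_w$ in $y\in[0,x]$ is zero. Thus $(\Psi_x^r)^*H_w=\Phi_x^*H_w$. Variation of constants now gives

$$\partial_r\Psi_1^r(X)=\nabla\Psi_1^r(X)\,\big(z(\tilde u)-z(u)\big).$$

Equal readings therefore imply equal predicted states. The closure of $\mathcal U_s$ in $C^0$ is compact, so $\mathcal P$ factors continuously through the compact set of attained triples $(X,\varphi,z)$. Tietze's theorem extends this factor to all triples. ∎

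## IV. Stability analysis under finite-rank predictors

Theorem 1 alone does not limit feedback. A controller reads the same history many times as it travels through the actuator, and it can store and combine what it reads. We now allow all of this.

Let $A=\nabla f(0,0)$ and $g_0=g(0,0)$. Let $\lambda$ be the largest real part of an eigenvalue of $A$.

**Assumption 2.** We have $\lambda>0$, and $(A,g_0)$ is stabilizable. The sampling period $\tau\in(0,\underline D]$ is such that $(e^{A\tau},\int_0^\tau e^{At}g_0\,dt)$ is stabilizable in discrete time.

The last condition holds for all sufficiently small $\tau$.

**Definition 3.** At each time $t_j=j\tau$, a *controller of rank $m\ge1$* receives $X(t_j)$ and takes at most $m$ successive readings (3) of $u(\cdot,t_j)$. The list $I$ contains all state samples and readings obtained so far. On $(t_j,t_{j+1}]$ the controller applies a constant $U_j$ that is a continuous function of $I$. Its functions and measures may depend on $j$, on the plant and on all design parameters.

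This covers sampled implementations of neural operator predictor feedback with a continuous update law, provided that the readings used by the update law are counted too.

**Definition 4.** An initial condition is *$\alpha$-admissible* if $U|_{[-D,0]}$ is $C^s$, its derivatives of orders $0,\dots,s$ are bounded by $\alpha$, and $|X(t)|\le\alpha$ on $[0,D]$. A controller *succeeds* if, for every $D\in[\underline D,\overline D]$ and every $\alpha$-admissible initial condition,

$$|X(t)|\le\delta,\quad |U(t)|\le\delta\quad(t\ge0),\qquad (X(t),U(t))\to0.$$

We write $m^*(\overline D)$ for the least rank of a successful controller.

No controller affects $X$ on $[0,D]$, so a bound on that interval is unavoidable. The proof below shows that sampled exact predictor feedback succeeds for small $\alpha$ with $\delta=C\alpha$, where $C$ is independent of the delay.

For finite $k$, set

$$B=[g,\mathrm{ad}_f^{\,k}g](0,0).$$

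If $B\ne0$, let $\lambda_B$ be the largest real part of an eigenvalue of $A$ whose generalized eigenspace carries a nonzero component of $B$. We call the plant *nondegenerate* if $B\neq0$ and $\lambda_B=\lambda$. This holds unless $B$ lies in a particular proper invariant subspace of $A$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $s,\tau,\underline D$ fixed. For every $\eta>0$ there is a $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, each sufficiently small $\alpha>0$, and all sufficiently large $\overline D$, the following hold.

(a) If $k<\infty$, then $m^*(\overline D)\le e^{(\lambda+\eta)\overline D/\rho}$. If also $B\ne0$, then $m^*(\overline D)\ge e^{(\lambda_B-\eta)\overline D/\rho}$. In particular, for a nondegenerate plant,

$$\frac{\lambda-\eta}{2s+k+1}\ \le\ \frac{\log m^*(\overline D)}{\overline D}\ \le\ \frac{\lambda+\eta}{2s+k+1}.\tag{14}$$

(b) If $k=\infty$, then $m^*(\overline D)\le n+1$.

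(c) For any $k$, a successful controller whose measures $\mu$ are all point masses has rank at least $e^{(\lambda-\eta)\overline D/s}$.

The lower bounds remain valid if $D=\overline D$ is known and convergence is not required.

By (14), ignorance of the delay does not change the limiting exponent. By (c), fixed point sensors have more than twice the exponent of integral readings. In particular, if the averages in Theorem 1 are computed on a grid rather than measured, the grid size is subject to (c).

The lower bounds concern actuator contents that the controller did not generate. Their proof uses only a short smooth pulse at the inlet of a plant at rest. The controller that attains the upper bound identifies the delay by one probing step and does not use the Lyapunov update law of [1], [4].

*Proof.* **Lower bound in (a).** Split $\mathbb R^n=E_+\oplus E_-$ into the invariant subspaces for eigenvalues with real part at least $\lambda_B$ and below $\lambda_B$. For a sufficiently small $\eta'\in(0,\eta/3]$, choose inner products on them such that

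$$\langle Ae_+,e_+\rangle\ge(\lambda_B-\eta')\|e_+\|^2,\qquad \langle Ae_-,e_-\rangle\le(\lambda_B-2\eta')\|e_-\|^2.$$

Rescale the second inner product so that $V(e)=\|e_+\|^2-\|e_-\|^2$ satisfies $V(B)>0$. Choose $\omega>0$ such that $V(B+e)\ge V(B)/2$ for $|e|\le\omega$.

Consider two solutions with a common input, with states and input bounded by $\delta$. Their difference satisfies $\dot e=(A+O(\delta))e$. If $\delta_0$ is small, then

$$\dot V\ge(2\lambda_B-3\eta')V+(\eta'-C\delta)(\|e_+\|^2+\|e_-\|^2)\ge(2\lambda_B-3\eta')V.\tag{15}$$

Apply Lemma 3 with $\varphi=1$, $X_0=0$ and $\bar u=0$, so that $B_*=B$. Take $D=\overline D\ge1$ and the initial conditions

$$X(0)=0,\qquad U=0\ \text{ on }[-D,-\ell],\qquad U(t)=d_{\theta,\theta'}(t+\ell)\ \text{ on }[-\ell,0].$$

The state is zero until time $D-\ell$, and is $O(\|d_{\theta,\theta'}\|_\infty)$ until time $D$. With a small enough amplitude bound in Lemma 3, these initial conditions are $\alpha$-admissible for every such $D$.

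Let a controller of rank $m$ succeed. At times $t_j\le D-\ell$, all its state samples are zero, and it takes at most $M=m(\lfloor D/\tau\rfloor+1)$ readings in total. Split each reading into the integral over the current location of the bumps $a_i$ and the integral over the complement.

The first part depends only on $\theta$ and earlier readings. The second depends only on $\theta'$ and earlier readings, because the controller's own inputs are functions of those readings. Both parts are continuous. Lemma 2 therefore applies to the whole sequence of readings, with $N=\max\{N_0,4M\}\le CmD$.

We obtain two admissible initial conditions for which the controller issues identical inputs on $(0,D-\ell]$. The two plants receive identical inputs on $(D,2D-\ell]$. By (7), their difference at time $D$ has $V\ge cN^{-2\rho}$. Both states are bounded by $\delta$, so (15) gives

$$c\,(mD)^{-\rho}e^{(\lambda_B-\eta/2)(D-\ell)}\le2\delta.$$

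The constants are independent of $m$ and $D$. This proves the lower bound for large $D$.

**Part (c).** Stabilizability implies that $g_0$ has a nonzero component for an eigenvalue with real part $\lambda$. We may therefore construct $V$ with $g_0,\lambda$ in place of $B,\lambda_B$.

With $D=\overline D$, the readings up to time $D-\ell$ inspect at most $M$ predetermined points of a pulse on $[-\ell,0]$. Divide this interval into $N\ge2M$ cells of length $h$. In each cell whose interior is never inspected, place a rescaled copy of a fixed nonnegative bump, with amplitude $\sigma h^s$. For small $\sigma$, the resulting pulse $d$ is admissible. Until time $D-\ell$, the controller cannot distinguish it from the zero history. Linearization gives

$$X(D)=\int_{-\ell}^0e^{-At}g_0\,d(t)\,dt+O(h^{2s})=\gamma\big(g_0+O(\ell)+o(1)\big)$$

as $N\to\infty$, where $\gamma=\int d\ge cN^{-s}$. Fix $\ell$ small and take $N=\max\{N_0,2M\}$ with $N_0$ large. The preceding argument then applies with $s$ in place of $\rho$.

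**Upper bounds in (a) and (b).** We construct the controller in three steps.

*Identification.* Apply $U_0=2\alpha$. Since the initial history is bounded by $\alpha$ and $\tau\le D$, the reading

$$z=\int_0^1\max\{u(x,t_1)-\alpha,0\}\,dx$$

equals $\alpha\tau/D$. This determines $D$. Clipping $z$ to $[\alpha\tau/\overline D,\alpha\tau/\underline D]$ makes the estimate continuous for all data.

*Feedback.* Put $\xi_j=X(t_j+D)$. Then $\xi_{j+1}=F(\xi_j,U_j)$, where $F$ is the time-$\tau$ flow under a constant input. Let $K$ stabilize the linearization of $F$. For $j\ge1$, apply

$$U_j=K\hat\xi_j,\qquad \hat\xi_j=\xi_j+e_j,$$

with the prediction $\hat\xi_j$ defined below. In a suitable norm and near the origin,

$$\|F(\xi,K(\xi+e))\|\le q\|\xi\|+C|e|,\qquad q<1.\tag{16}$$

We have $|\xi_1|\le C\alpha$. Hence, if $|e_i|\le\alpha$ for $1\le i<j$, the state and the plant input are bounded by $C_0\alpha$ on $[0,t_j+D]$. The constant $C_0\ge2$ is independent of $j$ and $\overline D$. Take $\alpha$ small enough that (16) applies and $C_0\alpha\le\delta$. It remains to ensure that $|e_j|\le\alpha$ for all $j$, and that $e_j=0$ eventually.

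*Prediction.* At time $t_j$, the remaining initial history has duration $T=\max\{D-t_j,0\}$. Divide it into $L$ pieces of duration $\varphi=T/L$, and rescale each piece to $[0,1]$.

If $k<\infty$, take $L=\lceil\overline D\rceil$. Theorem 1(a), with $\mathcal X$ the unit ball, $\overline U=1$ and $\mathcal D=[0,1]$, predicts across one piece with error $\epsilon$ using $O(\epsilon^{-1/\rho})$ readings. If $k=\infty$, take $L=1$ and use Theorem 1(b) with $\mathcal D=[0,\overline D]$ and $\overline U=\max\{1,\overline D\}^s$. This needs $n$ readings.

Two modifications make these predictors fit Definition 3. First, their readings are Lebesgue integrals. By uniform continuity of the output map, we can make the integrands continuous and zero near the ends of the piece, at an extra error of at most $\epsilon$. Second, we blend the output continuously with the trivial prediction $X$, using the latter for $\varphi\le\epsilon$ and the former for $\varphi\ge2\epsilon$. The error remains $O(\epsilon)$, and it is zero when $\varphi=0$.

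A reading of piece $l\in\{0,\dots,L-1\}$ now takes the form

$$\frac D\varphi\int_0^1R\Big(\frac{Dx}\varphi-l,\ u(x,t_j),\ I\Big)dx,$$

with $R$ extended by zero in its first argument. It is needed only when $\varphi\ge\epsilon$. Replacing $\varphi$ by $\max\{\varphi,\epsilon\}$ in this formula therefore gives a valid reading (3).

Starting from $X(t_j)$, apply the predictor to the $L$ pieces in order. Then follow the plant flow for the remaining time $D-T$ under the stored inputs $U_i$, $i<j$. Call the result $\hat\xi_j$. It is a continuous function of the data, and $e_j=0$ once $t_j\ge D$.

The computed trajectory solves the same equation as the true one, apart from $L$ jumps of size $O(\epsilon)$. Choose an inner product with $\langle Ae,e\rangle\le(\lambda+\eta/4)\|e\|^2$. For small $\delta_0$, solutions in $|X|\le2\delta$ with a common input bounded by $\delta$ separate at rate at most $\lambda+\eta/2$. As long as the computed trajectory stays in that ball, its error is at most

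$$CL\epsilon\,e^{(\lambda+\eta/2)\overline D}.\tag{17}$$

Choose $\epsilon$ so that (17) equals $\alpha$. Since $\alpha\le\delta/2$, the computed trajectory does stay in the ball. Thus $|e_j|\le\alpha$, which closes the induction. Convergence follows from (16), because $e_j=0$ eventually.

For $k=\infty$, the rank is at most $n+1$. For $k<\infty$, it is at most

$$1+CL\epsilon^{-1/\rho}\le C\,\overline D^{\,1+1/\rho}e^{(\lambda+\eta/2)\overline D/\rho},$$

which is below $e^{(\lambda+\eta)\overline D/\rho}$ for large $\overline D$. ∎

## V. Examples

We first evaluate the exponents for the activator/repressor system simulated in [1]:

$$\dot x_1=-x_1+\frac{300x_1^2+0.04}{1+x_1^2+x_2^2}+U(t-D),\qquad \dot x_2=-\frac{x_2}2+\frac{300x_1^2+0.004}{1+x_1^2}.$$

The Hill functions are analytic and bounded. Assumption 1 thus holds after the equilibrium, approximately $(0.0939,5.2525)$, is moved to the origin. Here $g=(1,0)^\top$ and $[g,\mathrm{ad}_fg]=-\partial_{x_1}^2f$. The second component of this bracket is

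$$-2\,(299.996)\,\frac{1-3x_1^2}{(1+x_1^2)^3},$$

which is nonzero at the equilibrium. Hence $k=1$ and $B\neq0$. The linearization

$$A\approx\begin{pmatrix}0.969&-0.0345\\55.4&-0.5\end{pmatrix}$$

is controllable from $g$ and has eigenvalues approximately $0.235\pm1.17i$. They have the same real part, so the plant is nondegenerate.

For the $C^2$ histories used in [1], the optimal error has order $m^{-6}$. The limiting exponent in (14) is $\lambda/6\approx0.039$. With point sensors, it is at least $\lambda/2\approx0.117$. These are asymptotic statements and do not conflict with the simulations at $D=1$ in [1].

Every odd index occurs. For $q\ge1$ and $\lambda>0$, consider the delay-free dynamics

$$\dot x_1=U,\qquad \dot x_j=x_{j-1}\ \ (2\le j\le q),\qquad \dot y=\lambda y+U+x_q^2.$$

The fields $\mathrm{ad}_f^{\,j}g$ are constant for $j<q$, while $[\mathrm{ad}_f^{\,q-1}g,\mathrm{ad}_f^{\,q}g]=-2\partial_y$. By (4), $k=2q-1$ and $B=\pm2\partial_y$. The plant is nondegenerate, and its limiting exponent is $\lambda/(2s+2q)$. Deleting the term $x_q^2$ leaves the linearization unchanged but gives $k=\infty$. The required rank then drops from exponential to bounded.

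## VI. Conclusion

For every analytic, forward complete, single-input plant, one Lie bracket index determines the rank needed to approximate the predicted state on a $C^s$ ball of histories. For nondegenerate unstable plants, the same index determines how fast the rank needed for local sampled-data stabilization grows with the delay. Depth, memory and knowledge of the delay do not reduce the limiting exponent. The closed-loop exponent for degenerate plants and for large neighborhoods remains open, as do the effect of noisy readings and the amount of training data needed.

## Appendix A. A Magnus estimate

We need the second-order Magnus formula with a remainder proportional to the size of the brackets.

**Lemma 4.** Let $Z_t$, $t\in[0,1]$, be a continuous family of $C^2$ vector fields on the closed unit ball about $Y_0$. Suppose that $\|Z_t\|_{C^1}\le M_1\le1/2$ and $\|[Z_{t'},Z_t]\|_{C^1}\le M_2$ for all $t,t'$. Put $\bar Z=\int_0^1Z_t\,dt$. Then the solution of $\dot Y=Z_t(Y)$ with $Y(0)=Y_0$ satisfies

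$$Y(1)=e^{\bar Z}Y_0+\frac12\iint_{t'<t}[Z_{t'},Z_t](Y_0)\,dt'dt+O(M_1M_2).$$

*Proof.* Put $W_t=\int_0^t(Z_{t'}-\bar Z)\,dt'$, so that $W_0=W_1=0$. For $r\in[0,1]$, let $Y^r$ be the trajectory of $Z_t^r=\bar Z+r\dot W_t$ from $Y_0$. It stays within $M_1$ of $Y_0$. Direct differentiation shows that $e=\partial_rY^r-W_t(Y^r)$ satisfies

$$\dot e=\nabla Z_t^r(Y^r)\,e-[Z_t^r,W_t](Y^r),\qquad e(0)=0,\qquad e(1)=\partial_rY^r(1).$$

The transition matrix is $\mathrm{Id}+O(M_1)$, and the bracket has $C^1$ norm at most $2M_2$. Integrating in $t$ and $r$ gives

$$Y(1)-e^{\bar Z}Y_0=-\int_0^1\big[\bar Z+\tfrac12\dot W_t,\,W_t\big](Y_0)\,dt+O(M_1M_2).$$

The second-order term in the statement equals $\frac12\int_0^1[t\bar Z+W_t,\bar Z+\dot W_t](Y_0)\,dt$. Integrating its term $t[\bar Z,\dot W_t]$ by parts shows that the two expressions agree. ∎
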